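\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\bP}{\bar{\mathsf{P}}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\pinv}{p_{\mathrm{inv}}}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
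\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp Total Variation Rates for Dimension Reduction in\\ Nonlinear Filtering of Multiscale Stochastic Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a fully coupled slow--fast diffusion with scale ratio $\varepsilon$, observed through logarithmic block averages of its spot variances. The blocks have length $\delta\ge\varepsilon$, and the observation noise is Gaussian with covariance of order $1/\delta$. Zhang and Zhou bounded the bounded-Lipschitz error of a reduced filter for the slow state by a localized term of order $(\varepsilon/\delta)^{1/s_0}+\sqrt\delta$, where $s_0\ge5$, plus an exit remainder. We prove that on finite horizons the entire posterior, fast variables included, lies within $C(\varepsilon/\delta+\delta)$ of the product of the reduced filter and the frozen invariant law, in expected total variation and with no remainder. We assume dissipative fast dynamics, initial moments, and smoothness and ellipticity bounds that are uniform in the slow variable, apart from a one-sided Lipschitz drift of polynomial growth. For an Ornstein--Uhlenbeck model we prove a matching lower bound, so that the best block length there is of order $\sqrt\varepsilon$. Under the merely local hypotheses of Zhang and Zhou, we show that convergence still holds in total variation but can be arbitrarily slow.
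\end{abstract}

\section{Introduction}

Volatility has a persistent component and a rapidly mean-reverting one \cite{FPSS}. Neither is seen directly. One sees realized variances, which estimate time averages of the spot variance \cite{BNS}. Zhang and Zhou \cite{ZZ} recently formulated the resulting filtering problem and proposed a reduced filter that does not resolve the fast scale. This paper determines the order of accuracy of that filter.

The slow factors $X_t\in\R^m$ and the fast factors $Y_t\in\R^n$ solve
\begin{equation}\label{eq:signal}
\begin{aligned}
 \dd X_t&=f(X_t,Y_t)\dd t+\sigma_X(X_t,Y_t)\dd W^X_t,\\
 \dd Y_t&=\varepsilon^{-1}b(X_t,Y_t)\dd t+\varepsilon^{-1/2}\tau(X_t,Y_t)\dd W^Y_t,
\end{aligned}
\end{equation}
where $W^X$, $W^Y$ and $(X_0,Y_0)$ are independent. Asset $i\in\{1,\dots,d\}$ has spot variance $v_i(x,y)=\exp(\lambda_i(x)+c_i^\top y)$; in \cite{ZZ} the functions $\lambda_i$ are linear. With $t_k=k\delta$ and $I_k=(t_{k-1},t_k]$, the data are
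\begin{equation}\label{eq:obs}
 Z_k=H_k+R_\delta^{1/2}\xi_k,\qquad
 H_{k,i}=\log\Bigl(\frac1\delta\int_{I_k}v_i(X_t,Y_t)\dd t\Bigr).
\end{equation}
Here the $\xi_k$ are standard Gaussian vectors, independent of each other and of the signal, and $R_\delta$ is a deterministic covariance of order at least $1/\delta$.

Let $\Pi_k^\varepsilon$ be the conditional law of $(X_{t_k},Y_{t_k})$ given $Z_1,\dots,Z_k$, and let $\pi_k^\varepsilon$ be its slow marginal. The reduced filter $\bar\pi_k$ averages the slow dynamics against the frozen invariant law $\mu_x$. It replaces $H_k$ by the value at time $t_k$ of the map $\bar H_i(x)=\log\mu_x(v_i(x,\cdot))$. The main theorem of \cite{ZZ} states that, for an integer $s_0>4+m/2$, a moment exponent $q$ and every large radius $R$,
\begin{equation}\label{eq:old}
 \max_{k\delta\le T}\E\,d_{\BL}(\pi_k^\varepsilon,\bar\pi_k)
 \le C_{T,R}\Bigl[\sqrt{\varepsilon/\delta}+\sqrt\delta+(\varepsilon/\delta)^{1/s_0}\Bigr]+C_TR^{-q}.
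\end{equation}
The bracket is at best of order $\varepsilon^{1/(s_0+2)}\ge\varepsilon^{1/7}$. The growth of $C_{T,R}$ is not controlled, and a rate without remainder is posed in \cite{ZZ} as an open question.

We show that the correct error scale is
\[
 \beta:=\frac\varepsilon\delta+\delta .
\]
Write $\bar\pi_k\otimes\mu$ for the measure $\bar\pi_k(\dd x)\mu_x(\dd y)$. Our results are the following.
\begin{enumerate}
\item[(1)] \emph{Upper bound} (Theorem~\ref{thm:main}(a)). Under global bounds on the coefficients (Assumptions~\ref{ass:local} and~\ref{ass:global}) and an initial moment condition,
\[
 \max_{1\le k\le T/\delta}\E\|\Pi_k^\varepsilon-\bar\pi_k\otimes\mu\|_{\TV}\le C_T\,\beta,
 \qquad 0<\varepsilon\le\delta\le1 .
\]
The coefficient bounds hold for every localized model of \cite{ZZ}. They also hold for the unlocalized Ornstein--Uhlenbeck and cubic-drift examples of that paper. At $\delta=\sqrt\varepsilon$ the error is $O(\sqrt\varepsilon)$ in every dimension.
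\item[(2)] \emph{Lower bound} (Theorem~\ref{thm:lower}). In a scalar Ornstein--Uhlenbeck model the error is at least $c\beta$ whenever $\beta$ is small, even for the slow marginal in $d_{\BL}$.
\item[(3)] \emph{Local hypotheses} (Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:norate}). Under the hypotheses of \cite{ZZ} alone, the total variation error in (1) tends to zero with $\beta$. These hypotheses imply no rate at all, so some global condition is necessary in (1).
\end{enumerate}

On a single block, $H_k$ differs from $\bar H(X_{t_k})$ by a quantity of size $\sqrt\beta$. We gain a second factor $\sqrt\beta$ because the leading part of this difference cancels when the hidden path is integrated out. The proof compares the joint laws of state and data, and has three steps.
\begin{enumerate}
\item[(i)] \emph{Averaging in total variation.} For observations made at block endpoints, we bound the averaging error at time $t$ by $\varepsilon/t+\varepsilon/\sqrt\delta$ (Proposition~\ref{prop:avg}). Poisson correctors give this order if either the test function or the initial law has been smoothed. A quadratic identity for the error kernel then removes the smoothing.
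\item[(ii)] \emph{Linearization.} The block error is an additive functional of the path, up to a remainder of order $\beta$ (Lemma~\ref{lem:linear}). Gaussian noise makes every bounded test function smooth in the vector of observation means, so only a first-order term remains to be estimated.
\item[(iii)] \emph{Cancellation.} Step (i), applied before and after each intermediate time, removes the fast part of that term. An integration by parts on Wiener space bounds the slow part by $\delta$ (Lemma~\ref{lem:ibp}).
\end{enumerate}

For continuous observations and bounded smooth coefficients, Imkeller, Namachchivaya, Perkowski and Yeong \cite{INPY} obtained the rate $\sqrt\varepsilon$ for the slow marginal tested against $C_b^4$ functions. Beeson, Namachchivaya and Perkowski \cite{BNP} extended it to correlated sensor noise. The passage from total variation convergence of joint laws to convergence of filters appears in Kleptsina, Liptser and Serebrovski \cite{KLS}. For a signal with one time scale, the first-order accuracy of point-evaluation likelihoods is due to Picard \cite{Picard}. Tanaka \cite{Tanaka} reproved it by partial Malliavin calculus, and Crisan, Kurtz and Ortiz-Latorre \cite{CKO} computed the leading error. These results do not treat the logarithm of a fast block average, which is the source of the term $\varepsilon/\delta$.

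Several of our tools are borrowed. The treatment of Poisson equations with a parameter follows Pardoux and Veretennikov \cite{PV}, R\"ockner and Xie \cite{RX}, and the anchored resolvent of \cite{ZZ}. Expansions of the forward equation were developed by Khasminskii and Yin \cite{KY}. The quadratic identity in step (i) comes from finite element error estimates for nonsmooth data \cite{BSTW}, \cite[Chapter~3]{Thomee}. The integration by parts in step (iii) is in the tradition of Bismut and Michel \cite{BM} and of the duality method of \cite{CKL}.

\paragraph{Notation and Conventions.}
We always take $0<\varepsilon\le\delta\le1$, and we note that $2\sqrt\varepsilon\le\beta$. Put $a=\sigma_X\sigma_X^\top$, $A_F=\tau\tau^\top$, $\jb x=(1+|x|^2)^{1/2}$ and
\[
 V(x,y)=\jb x\,e^{\jb y}.
\]
The norm $\|\cdot\|_{\TV}$ is dual to $\|\varphi\|_\infty$, and $d_{\BL}$ is dual to $\|\varphi\|_\infty+\operatorname{Lip}(\varphi)$. The $L^p(\Prob)$ norm is $\|\cdot\|_p$. Unless stated otherwise, $C$ and $N$ depend only on $T,m,n,d$, on the constant $K$ below, and on an exponent $p$ when one occurs. For a process started at $(x,y)$, we write $A\lesssim B$ if $A\le CV(x,y)^NB$. When no fast variable is involved we take $y=0$ in this convention.

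\paragraph{Organization of the Paper.}
Section~\ref{sec:setup} gives the assumptions and defines the reduced filter. Section~\ref{sec:conv} states and proves the upper bounds. Section~\ref{sec:examples} contains the two lower bounds, and Section~\ref{sec:disc} discusses what remains open. Appendix~\ref{app} collects the classical PDE estimates that we use.

\section{Mathematical Setup and the Reduced Filter}\label{sec:setup}

\subsection{Generators, Assumptions, and Frozen Ergodicity}

The generator of \eqref{eq:signal} is $\cL^\varepsilon=\varepsilon^{-1}L_x+\cL^S$, where
\[
 L_x=b\cdot\nabla_y+\tfrac12A_F:D_y^2,\qquad \cL^S=f\cdot\nabla_x+\tfrac12a:D_x^2 .
\]
Let $P_t^x$ be the semigroup of $L_x$. Fix a constant $K\ge1$.

\begin{assumption}[Local conditions]\label{ass:local}
\leavevmode
\begin{enumerate}
\item[\textup{(A1)}] For $g\in\{f,\sigma_X,b,\tau\}$, $|\alpha|\le8$ and $|\alpha'|\le3$, the derivatives $D_x^\alpha D_y^{\alpha'}g$ exist and are continuous. For each $R$ there is $K_R$ such that, on $\{|x|\le R\}$, they are bounded by $K_R\jb y^{K_R}$ and $a\succeq K_R^{-1}I$.
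\item[\textup{(A2)}] $y\cdot b\le K-|y|^2/K$ and $K^{-1}I\preceq A_F\preceq KI$.
\item[\textup{(A3)}] $x\cdot f\le K(\jb x^2+\jb y^K)$ and $a\preceq KI$.
\item[\textup{(A4)}] $|c_i|\le K$, $\lambda_i\in C^8$, $|D^\alpha\lambda_i|\le K$ for $1\le|\alpha|\le8$, and $R_\delta\succeq(K\delta)^{-1}I$.
\end{enumerate}
\end{assumption}

These conditions are implied by the hypotheses of \cite[Theorem~3.1]{ZZ}, which require $s_0+3\ge8$ derivatives in $x$.

\begin{assumption}[Global conditions]\label{ass:global}
The slow drift is $f(x,y)=f_0(x)+f_1(x,y)$, and the following hold.
\begin{enumerate}
\item[\textup{(B1)}] Condition \textup{(A1)} holds with $f_1$ in place of $f$ and with $K_R=K$ for all $R$.
\item[\textup{(B2)}] $f_0\in C^8$, $|D^\alpha f_0(x)|\le K\jb x^K$ for $|\alpha|\le8$, and $u\cdot Df_0(x)u\le K|u|^2$ for all $x,u$.
\end{enumerate}
\end{assumption}

For example, the model simulated in \cite{ZZ} has $f_0=-x-x^3/4$ and $f_1=4\tanh^2y$.

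\begin{lemma}\label{lem:mom}
Under Assumption~\ref{ass:local} the signal does not explode. For $p\ge2$, $t\le T$ and $R\ge1$,
\begin{equation}\label{eq:mom}
 \E_{x,y}\bigl[\jb{X_t}^p+e^{p\jb{Y_t}}\bigr]+R^p\,\Prob_{x,y}\Bigl(\sup_{t\le T}|X_t|\ge R\Bigr)\le C\bigl(\jb x^p+e^{p\jb y}\bigr).
\end{equation}
The semigroup $P^x_t$ has a unique invariant law $\mu_x$. For every $p>0$ we have $\mu_x(e^{p\jb\cdot})\le C$ and
\begin{equation}\label{eq:mix}
 |P_t^x\varphi(y)-\mu_x(\varphi)|\le C_pe^{-c_pt}e^{p\jb y}\qquad\text{whenever }|\varphi|\le e^{p\jb\cdot}.
\end{equation}
The constants $C_p,c_p>0$ are locally uniform in $x$. Under Assumption~\ref{ass:global} they depend only on $p,K,m,n$.
\end{lemma}

\begin{proof}
By (A2) and (A3),
\[
 L_xe^{p\jb y}\le-e^{p\jb y}+C\quad(p>0),\qquad \cL^S\jb x^p\le C\bigl(\jb x^p+e^{p\jb y}\bigr)\quad(p\ge2).
\]
So $\jb x^p+e^{p\jb y}$ is a Lyapunov function and there is no explosion. The first inequality gives $\E e^{p\jb{Y_t}}\le e^{p\jb y}+C$ for all $t$ and $\varepsilon$, also for the frozen process. The second, with Gronwall's lemma, bounds the $p$th moment of $X$ stopped on leaving any ball. This proves \eqref{eq:mom}. The first inequality and the minorization (F3) of Appendix~\ref{app} are the hypotheses of Harris's theorem \cite{HM}, which gives the remaining assertions.
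\end{proof}

\subsection{Averaged Signal and Reduced Filter}

For a coefficient $g$ put $\bar g(x)=\mu_x(g(x,\cdot))$. The averaged signal solves
\[
 \dd\bar X_t=\bar f(\bar X_t)\dd t+\bar\sigma(\bar X_t)\dd\bar W_t,\qquad\bar\sigma=\bar a^{1/2},\qquad \operatorname{Law}(\bar X_0)=\operatorname{Law}(X_0),
\]
and $\bar\cL$ denotes its generator. Its coefficients are $C^8$, by Lemma~\ref{lem:corr} applied to the localized models of Subsection~\ref{subsec:proof}. Since $x\cdot\bar f\le C\jb x^2$, it satisfies the bounds for $X$ in \eqref{eq:mom}. We factor the spot variances as
\begin{equation}\label{eq:Gamma}
 v_i=e^{\bar H_i}(1+\Gamma_i),\qquad
 \bar H_i(x)=\lambda_i(x)+\log\mu_x(e^{c_i^\top\cdot}),\qquad
 \Gamma_i(x,y)=\frac{e^{c_i^\top y}}{\mu_x(e^{c_i^\top\cdot})}-1 .
\end{equation}
Thus $\mu_x(\Gamma(x,\cdot))=0$.

The reduced observations are $\bar Z_k=\bar H(\bar X_{t_k})+R_\delta^{1/2}\xi_k$. Bayes' formula defines the conditional law of $\bar X_{t_k}$ given $\bar Z_{1:k}=z$ for every $z$. The \emph{reduced filter} $\bar\pi_k$ is this law evaluated at the actual data $z=Z_{1:k}$. Finally, let $\bar Y_k$ have conditional law $\mu_{\bar X_{t_k}}$ given $(\bar X,\xi)$, and set
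\[
 \sJ_k=\operatorname{Law}(X_{t_k},Y_{t_k},Z_{1:k}),\qquad
 \bar\sJ_k=\operatorname{Law}(\bar X_{t_k},\bar Y_k,\bar Z_{1:k}).
\]

\section{Convergence Theory in Total Variation}\label{sec:conv}

\subsection{Main Theorem}

\begin{theorem}[Posterior factorization and error bound]\label{thm:main}
Suppose Assumption~\ref{ass:local} holds, and let $T<\infty$. Put
\[
 \mathcal E_T=\max_{1\le k\le T/\delta}\Bigl\{\E\|\Pi_k^\varepsilon-\bar\pi_k\otimes\mu\|_{\TV}+\|\sJ_k-\bar\sJ_k\|_{\TV}\Bigr\}.
\]
\begin{enumerate}
\item[\textup{(a)}] If Assumption~\ref{ass:global} also holds, there are $C,N$, depending only on $K,T,m,n,d$, such that for every initial law and all $0<\varepsilon\le\delta\le1$,
\begin{equation}\label{eq:main}
 \mathcal E_T\le C\,\E\bigl[V(X_0,Y_0)^N\bigr]\Bigl(\frac\varepsilon\delta+\delta\Bigr).
\end{equation}
If $f_0=0$, then $V(X_0,Y_0)$ may be replaced by $e^{\jb{Y_0}}$.
\item[\textup{(b)}] Without Assumption~\ref{ass:global}, suppose that $\sup_\varepsilon\E[|X_0|^q+e^{\Theta|Y_0|^2}]<\infty$ for some $q\ge2$ and $\Theta>0$. Then for every $R\ge1$,
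\[
 \mathcal E_T\le C_{T,R}\Bigl(\frac\varepsilon\delta+\delta\Bigr)+C_TR^{-q},
\]
where the constants may depend on the model and on the moment bound. In particular, $\mathcal E_T\to0$ as $\varepsilon/\delta\to0$ and $\delta\to0$.
\end{enumerate}
\end{theorem}

Since $\pi_0^\varepsilon=\bar\pi_0$ and $d_{\BL}(\pi_k^\varepsilon,\bar\pi_k)\le\|\Pi_k^\varepsilon-\bar\pi_k\otimes\mu\|_{\TV}$, part (b) implies \eqref{eq:old}.

\begin{remark}[The role of the remainder]
A bound with an unquantified constant $C_{T,R}$ and a remainder $R^{-q}$, valid for all $R$, is equivalent to convergence. Indeed, an error that tends to zero with $\beta$ is below $R^{-q}$ for $\beta\le\beta_R$, and below a multiple of $\beta/\beta_R$ otherwise. What (b) adds to \eqref{eq:old} is therefore the stronger metric, the fast variables and the law of the data. The rate is the content of (a). With $f_0=0$, part (a) also replaces the bracket in the localized bound of \cite[Remark~3.15]{ZZ} by $\beta$.
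\end{remark}

It suffices to estimate the joint laws, by the following form of \cite[Lemma~3.4]{ZZ}.

\begin{lemma}\label{lem:transfer}
We have $\E\|\Pi_k^\varepsilon-\bar\pi_k\otimes\mu\|_{\TV}\le2\|\sJ_k-\bar\sJ_k\|_{\TV}$.
\end{lemma}

\begin{proof}
Let $\sJ'$ have the data marginal of $\sJ_k$ and the conditional laws $\bar\pi_k\otimes\mu$. The left side equals $\|\sJ_k-\sJ'\|_{\TV}$. The laws $\sJ'$ and $\bar\sJ_k$ have the same conditional laws. Their distance is therefore that of their data marginals, which is at most $\|\sJ_k-\bar\sJ_k\|_{\TV}$.
\end{proof}

\emph{Throughout Subsections~\ref{subsec:corr}--\ref{subsec:linear}, Assumptions~\ref{ass:local} and~\ref{ass:global} are in force and the initial point is deterministic.} We take $\lambda_i(0)=0$, which only shifts the data of both models by the same vector. We also assume that $f_0\in C_b^8$, but no constant will depend on its norm. This last restriction is removed in Subsection~\ref{subsec:proof}. By \eqref{eq:mom} and the Burkholder--Davis--Gundy (BDG) inequality, for $0\le s\le t\le T$ and $p<\infty$,
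\begin{equation}\label{eq:incr}
 \Bigl\|\sup_{s\le r\le t}|X_r-X_s|\Bigr\|_p+\Bigl\|\sup_{s\le r\le t}|\bar X_r-\bar X_s|\Bigr\|_p\lesssim\sqrt{t-s}.
\end{equation}

\subsection{Backward and Forward Poisson Correctors}\label{subsec:corr}

For $j\in\{0,2\}$ and $p\in\R$, put
\[
 \|u\|_{j,p}=\sup_{y\in\R^n}e^{-p\jb y}\|u\|_{C^{j,1/2}(B_1(y))}.
\]
Let $\cB^j$ be the Fr\'echet space defined by these norms with $p>K$, and $\cD^j$ the one defined by all $p<0$. Multiplication by a function that grows polynomially together with its gradient is continuous on $\cB^0$ and on $\cD^0$. For such a space $E$, the class $C_b^l(\R^m;E)$ consists of the $C^l$ maps whose derivatives of order at most $l$ are bounded in each norm of $E$.

\begin{lemma}\label{lem:corr}
The following hold, with bounds that depend only on $K,m,n$ and on the norm considered.
\begin{enumerate}
\item[\textup{(a)}] The functions $\bar f_1$, $\bar a$, $\bar\sigma$ and $\bar H-\lambda$ belong to $C_b^8$. There are $\chi_f,\chi_a,\chi_\Gamma\in C_b^8(\R^m;\cB^2)$ such that, componentwise,
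\[
 -L_x\chi_f=f-\bar f,\qquad -L_x\chi_a=a-\bar a,\qquad -L_x\chi_\Gamma=\Gamma .
\]
\item[\textup{(b)}] The law $\mu_x$ has a density $\pinv\in C_b^8(\R^m;\cD^2)$. There is an operator $\cK^\dagger\rho=\sum_{|\alpha|\le2}\psi_\alpha(x,y)D^\alpha\rho(x)$ such that, for every $\rho\in C^2(\R^m)$,
\begin{equation}\label{eq:fwdcell}
 L_x^*\cK^\dagger\rho=\pinv\,\bar\cL^*\rho-\cL^{S*}(\pinv\,\rho).
\end{equation}
For every $p$, the $\psi_\alpha$ and their derivatives of order at most two are bounded by $C\jb x^Ke^{-p\jb y}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} We first invert the frozen generator. Consider
\[
 \mathcal T_x(u,c)=c-L_xu,\qquad \mathcal T_x:\{u\in\cB^2:u(0)=0\}\times\R\to\cB^0 .
\]
Given $g\in\cB^0$, put $c=\mu_x(g)$ and $\tilde u=\int_0^\infty(P_t^xg-c)\dd t$. By \eqref{eq:mix}, $\tilde u$ is continuous and $|\tilde u|\le C\|g\|_{0,p}e^{p\jb y}$ for $p>K$. By the strong Markov property, $\tilde u$ agrees on each ball with the classical solution of the Dirichlet problem for $-L_xu=g-c$ with the same boundary values. Lemma~\ref{lem:interior}(a) gives $\|\tilde u\|_{2,p'}\le C\|g\|_{0,p}$ for $p'>p$, since the larger exponent absorbs powers of $\jb y$. Hence $\mathcal T_x(\tilde u-\tilde u(0),c)=g$.

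If $\mathcal T_x(u,c)=0$, then $P_t^xu=u+ct$, and \eqref{eq:mix} forces $c=0$ and $u=0$. So the $\mathcal T_x$ are isomorphisms, and their inverses are equicontinuous.

\emph{Step 2.} We next invert the adjoint. Consider
\[
 \mathcal T_x^\dagger\psi=\Bigl(L_x^*\psi,\int\psi\Bigr),\qquad \mathcal T_x^\dagger:\cD^2\to\Bigl\{g\in\cD^0:\int g=0\Bigr\}\times\R .
\]
Given $(g,c)$, define the signed measure $\psi=c\mu_x-\int_0^\infty(g\dd y)P_t^x\dd t$. Because $\int g=0$, estimate \eqref{eq:mix} shows for each $p>0$ that the integral converges and
\[
 \int e^{p\jb y}\dd|\psi|\le C\Bigl(|c|+\int e^{p\jb y}|g|\dd y\Bigr).
\]
The measure $\psi$ has mass $c$ and solves $L_x^*\psi=g$ in distributions. By (F2) and Lemma~\ref{lem:interior}(a), it has a density with $\|\psi\|_{2,1-p}\le C(|c|+\|g\|_{0,-1-p})$.

If $\mathcal T_x^\dagger\psi=0$, then $\psi$ annihilates the range $\cB^0$ of $\mathcal T_x$, so $\psi=0$. Thus the $\mathcal T_x^\dagger$ are also isomorphisms with equicontinuous inverses.

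\emph{Step 3.} We now differentiate in $x$. The four spaces above do not depend on $x$. Let $\mathcal U_x$ denote either family. By (B1), $\mathcal U_x$ is strongly $C^8$ in $x$, with equicontinuous derivatives. Here continuity on bounded sets of $y$ comes from (A1), and a small change of the exponent $p$ controls the tails. The identity
\[
 \mathcal U_{x'}^{-1}g_{x'}-\mathcal U_x^{-1}g_x=\mathcal U_{x'}^{-1}\bigl[g_{x'}-g_x-(\mathcal U_{x'}-\mathcal U_x)\mathcal U_x^{-1}g_x\bigr]
\]
gives first the continuity of $\mathcal U^{-1}g$, and then
\[
 \partial_i(\mathcal U^{-1}g)=\mathcal U^{-1}\bigl[\partial_ig-(\partial_i\mathcal U)\mathcal U^{-1}g\bigr].
\]
By induction, $g\mapsto\mathcal U^{-1}g$ preserves $C_b^l$ for $l\le8$.

Apply this with $\mathcal T_x$ to $f_1$, $a$, $e^{c_i^\top y}$ and then $\Gamma$. We obtain (a), because $f-\bar f=f_1-\bar f_1$, $\bar a\succeq K^{-1}I$, and $\mu_x(e^{c_i^\top\cdot})$ is bounded below by Jensen's inequality.

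Next, $\pinv=(\mathcal T^\dagger_x)^{-1}(0,1)$. The right side of \eqref{eq:fwdcell} has the form
\[
 \rho\,f_0\cdot\nabla_x\pinv+\sum_{|\alpha|\le2}g_\alpha D^\alpha\rho,\qquad g_\alpha\in C_b^6(\R^m;\cD^0).
\]
Its integral in $y$ vanishes for every $\rho$, and $\int\nabla_x\pinv\dd y=0$. Hence $\int g_\alpha\dd y=0$. Applying $(\mathcal T_x^\dagger)^{-1}(\cdot,0)$ to each $g_\alpha$ and to $\nabla_x\pinv$ gives (b).
\end{proof}

\subsection{Integration by Parts in the Reduced Model}

Fix a $d\times d$ matrix $S$ with $\|S\|_{\mathrm{op}}^2\le2K$. We shall take $S=(\delta R_\delta)^{-1/2}$, which whitens the data, and also $\sqrt2$ times this matrix. Let $0\le s<t\le T$ and $\ell=t-s$. Start $\bar X$ from $x$ at time $s$, and put
\[
 \bar\theta=\bigl(\sqrt\delta\,S\bar H(\bar X_{t_j})\bigr)_{s<t_j\le t},\qquad \xi=(\xi_j)_{s<t_j\le t},\qquad\zeta=\bar\theta+\xi .
\]
Let $\rho(t,x',z)$ be the density of $(\bar X_t,\zeta)$. The estimates below are uniform in the number of observations.

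\begin{lemma}\label{lem:ibp}
Let $\Phi(x',z)$ be a compactly supported $C^8$ function.
\begin{enumerate}
\item[\textup{(a)}] If $|\Phi|\le\jb{x'}^p$ and $|\alpha|\le4$, then
\[
 \bigl|D_x^\alpha\,\E\Phi(\bar X_t,\zeta)\bigr|\lesssim\ell^{-|\alpha|/2},\qquad
 \iint\jb{x'}^p\,|D_{x'}^\alpha\rho(t,x',z)|\dd x'\dd z\lesssim\ell^{-|\alpha|/2}.
\]
\item[\textup{(b)}] Let $s=0$, $t=t_k$ and $\bar\Delta_j=\delta^{-1}\int_{I_j}\bar H(\bar X_r)\dd r-\bar H(\bar X_{t_j})$. If $|\Phi|\le1$, then
\[
 \Bigl|\E\Bigl[\Phi(\bar X_t,\zeta)\,\sqrt\delta\sum_{j\le k}\xi_j\cdot S\bar\Delta_j\Bigr]\Bigr|\lesssim\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use Malliavin calculus for the Gaussian pair $(\bar W,\xi)$. Its Hilbert space is the direct sum of $L^2([s,t];\R^m)$ and the Euclidean space in which $\xi$ takes values. Write $\sD$ for the derivative and $\sD^*$ for its adjoint. By Meyer's inequalities, $\sD^*$ maps $\mathbb D^{i+1,p}$ to $\mathbb D^{i,p}$ with a norm that depends only on $i$ and $p\in(1,\infty)$ \cite[Section~1.5]{Nualart}.

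Say that a Hilbert-space-valued variable $G=G(x)$ has \emph{order $j$ and size $c$} if $\|D_x^\alpha G\|_{\mathbb D^{i,p}}\lesssim c$ whenever $|\alpha|+i\le j$ and $p<\infty$. By H\"older's inequality, sizes multiply under products.

\emph{Step 1.} We first estimate the flow. For $1\le|\alpha|+i\le6$, the derivative $\Upsilon_r=D_x^\alpha\sD_{r_1}\cdots\sD_{r_i}\bar X_r$ solves a linear equation
\[
 \dd\Upsilon=(D\bar f(\bar X)\Upsilon+F_1)\dd r+(D\bar\sigma(\bar X)\Upsilon+F_2)\dd\bar W
\]
from time $\max(s,r_1,\dots,r_i)$ on. The initial value and $F_1,F_2$ are polynomials in derivatives of lower order, with coefficients of polynomial growth in $\bar X$. In It\^o's formula for $|\Upsilon|^p$, the matrix $D\bar f$ enters only through $\Upsilon\cdot D\bar f\,\Upsilon\le C|\Upsilon|^2$. Induction and Gronwall's lemma give $\|\Upsilon_r\|_p\lesssim1$, uniformly in all time arguments.

Consequently $\bar X_t$ has order $6$ and size $1$. So has $\bar\theta$, because $\sum_j\delta\le T$. The derivative $\sD\bar X_t$ has order $5$ and size $\sqrt\ell$.

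The linear equation also gives $\|\sD_r\bar X_t-\bar\sigma(\bar X_r)\|_p\lesssim\sqrt{t-r}$. Let $\Sigma$ be the Malliavin matrix of $\bar X_t$. For $0<h\le\ell$,
\[
 \lambda_{\min}(\Sigma)\ge\frac h{2K}-\int_{t-h}^t|\sD_r\bar X_t-\bar\sigma(\bar X_r)|^2\dd r,
\]
and the integral has $L^p$ norm $\lesssim h^2$. Hence $\Prob(\lambda_{\min}(\Sigma)\le h/4K)\lesssim h^p\le T^p(h/\ell)^p$ for every $p$. It follows that $\ell\Sigma^{-1}$ has order $5$ and size $1$. The $L^2$-valued variables
\[
 \mathfrak u^l=\sum_i(\Sigma^{-1})_{li}\,\sD\bar X_t^i
\]
therefore have order $5$ and size $\ell^{-1/2}$, and $\langle\sD\bar X_t^i,\mathfrak u^l\rangle=\mathbf 1_{i=l}$.

\emph{Step 2.} We next move the endpoint and the data independently. For random vectors $A$ and $B$, put
\[
 \cI(A,B)=\sD^*\Bigl(\sum_lA_l\mathfrak u^l,\ B-\sum_lA_l\langle\sD\bar\theta,\mathfrak u^l\rangle\Bigr).
\]
Along the direction in parentheses, $\bar X_t$ has derivative $A$ and $\zeta$ has derivative $B$. Thus
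\begin{equation}\label{eq:ibp}
 \E\bigl[\nabla_{x'}\Phi(\bar X_t,\zeta)\cdot A+\nabla_z\Phi(\bar X_t,\zeta)\cdot B\bigr]=\E\bigl[\Phi(\bar X_t,\zeta)\,\cI(A,B)\bigr].
\end{equation}
If $A$ and $B$ have order $j+1\le5$ and sizes $c_A$ and $c_B$, then $\cI(A,B)$ has order $j$ and size $c_A\ell^{-1/2}+c_B$.

\emph{Step 3.} We now prove (a). Let $\mathbf e_i$ be the $i$th unit vector. By \eqref{eq:ibp},
\[
 \partial_{x_i}\E[\Phi G]=\E\bigl[\Phi\{\partial_{x_i}G+\cI(G\,\partial_{x_i}\bar X_t,\,G\,\partial_{x_i}\bar\theta)\}\bigr],\qquad
 \E[(\partial_{x'_i}\Phi)\,G]=\E[\Phi\,\cI(G\mathbf e_i,0)].
\]
Starting from $G=1$, each application lowers the order by one and multiplies the size by $\ell^{-1/2}$. Up to four applications, followed by the Cauchy--Schwarz inequality, give the first bound. They also give $|\E D_{x'}^\alpha\Phi|\lesssim\ell^{-|\alpha|/2}$, which is the second bound by duality.

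\emph{Step 4.} Finally we prove (b). By Fubini's theorem and It\^o's formula,
\[
 \bar\Delta_j=-\int_{I_j}\frac{r-t_{j-1}}\delta\dd\bar H(\bar X_r)=\int_{I_j}\kappa_r\dd\bar W_r+\mathfrak b_j,\qquad
 \kappa_r=-\frac{r-t_{j-1}}\delta(D\bar H\,\bar\sigma)(\bar X_r),
\]
with $\|\mathfrak b_j\|_2\lesssim\delta$. The $\xi_j$ are independent of $\bar W$, so $\|\sqrt\delta\sum_j\xi_j\cdot S\mathfrak b_j\|_2\lesssim\delta$.

The remaining sum is $\sD^*(u,0)$, where $u_r=\sqrt\delta\,(S\kappa_r)^\top\xi_j$ on $I_j$. By duality and \eqref{eq:ibp},
\[
 \E[\Phi\,\sD^*(u,0)]=\E\bigl[\Phi\,\cI(\langle\sD\bar X_t,u\rangle,\langle\sD\bar\theta,u\rangle)\bigr].
\]
For $G\in\{\bar X_t,\bar\theta\}$ we have
\[
 \langle\sD G,u\rangle=\sum_{j\le k}\mathfrak c_j\xi_j,\qquad \mathfrak c_j=\sqrt\delta\int_{I_j}\sD_rG\,(S\kappa_r)^\top\dd r .
\]
By Step 1, each $\mathfrak c_j$ has order $1$ and size $\delta^{3/2}$, and it is a function of $\bar W$ alone. Given $\bar W$, the sum and its first derivatives in $x$ and $\bar W$ are centered Gaussian vectors. Its derivative in $\xi$ is $(\mathfrak c_j)_j$. Gaussian moments in a Hilbert space are all comparable to the second, so the sum has order $1$ and size $\delta^{3/2}\sqrt k=\delta\sqrt t$. By Step 2, the term $\cI(\cdot,\cdot)$ has size $\delta\sqrt t\,(t^{-1/2}+1)\le C\delta$.
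\end{proof}

\subsection{Averaging with Endpoint Observations}

At time $t$ we use the state $(x,y,z)$, where $z$ lists the observations made so far. For $0\le s\le t\le T$ we define two Markov kernels.
\begin{itemize}
\item The kernel $\sP_{s,t}$ runs \eqref{eq:signal} from $(x,y)$. At each $t_j\in(s,t]$ it appends $\sqrt\delta S\bar H(X_{t_j})+\xi_j$ to $z$.
\item The kernel $\bP_{s,t}$ does the same with $\bar X$ in place of $X$. At the end it draws the fast coordinate from $\mu_{\bar X_t}$.
\end{itemize}
Both families satisfy the Chapman--Kolmogorov equation, and $\bP_{s,t}\Phi$ does not depend on $y$. Put
\[
 \sE_{s,t}=\sP_{s,t}-\bP_{s,t},\qquad \omega(\ell)=\min\Bigl\{1,\frac\varepsilon\ell+\frac\varepsilon{\sqrt\delta}\Bigr\}.
\]

For a signed kernel $\mathsf M$, write $\mathsf M=\cO(c)$ if $|\mathsf M|V^p\lesssim c$ for every $p$, uniformly in $z$. This can be checked on functions $\Phi\in C_c^\infty$ with $|\Phi|\le V^p$. A product of kernels that are $\cO(c)$ and $\cO(c')$ is $\cO(cc')$. By Lemma~\ref{lem:mom}, the kernels $\sP$, $\bP$ and $\sE$ are $\cO(1)$.

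\begin{proposition}\label{prop:avg}
For $0\le s\le t\le T$, we have $\sE_{s,t}=\cO(\omega(t-s))$.
\end{proposition}

We begin with two estimates in which an averaged kernel provides smoothing.

\begin{lemma}\label{lem:onesided}
For $0\le s<r<t\le T$,
\[
 \sE_{s,r}\bP_{r,t}=\cO(\omega(t-r)),\qquad\bP_{s,r}\sE_{r,t}=\cO(\omega(r-s)).
\]
\end{lemma}

\begin{proof}
Fix $\Phi\in C_c^\infty$ with $|\Phi|\le V^p$. Let $\phi(x,z_j)$ be the standard Gaussian density evaluated at $z_j-\sqrt\delta S\bar H(x)$. The derivatives of $\bar H$ are bounded, so
\begin{equation}\label{eq:phi}
 \int|D_x^\alpha\phi(x,z_j)|\dd z_j\le C\sqrt\delta,\qquad|\alpha|\in\{1,2\}.
\end{equation}
The averaged coefficients are in $C_b^8$ and uniformly elliptic. Hence the solutions $u$ and $\rho$ below have four continuous derivatives in $x$, up to the ends of each block.

\emph{Step 1.} We first treat the backward equation. For $r'\in[s,r]$ put $u(r')=\bP_{r',t}\Phi$. Between observation times, $\partial_{r'}u+\bar\cL u=0$. At those times, $u(t_j-)=\int\phi\,u(t_j)\dd z_j$. By Lemma~\ref{lem:ibp}(a),
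\[
 |D_x^\alpha u(r')|\lesssim(t-r')^{-|\alpha|/2},\qquad|\alpha|\le4 .
\]
Let $\cK u=\chi_f\cdot\nabla u+\frac12\chi_a:D^2u$. Since $L_x\cK u=(\bar\cL-\cL^S)u$,
\[
 (\partial_{r'}+\cL^\varepsilon)(u+\varepsilon\cK u)=\varepsilon(\cL^S\cK u-\cK\bar\cL u),
\]
and the right side is $\lesssim\varepsilon(t-r')^{-2}$ in absolute value.

Evaluate $u+\varepsilon\cK u$ along the process with kernels $\sP$. Its jump at $t_j$ has conditional mean
\[
 \varepsilon\int\bigl[\phi\,\cK u(t_j)-\cK(\phi\,u(t_j))\bigr]\dd z_j .
\]
In every term of this commutator, at least one derivative falls on $\phi$ and at most one on $u$. By \eqref{eq:phi}, the mean is $\lesssim\varepsilon\sqrt\delta\,(t-t_j)^{-1/2}$. It\^o's formula on each block and \eqref{eq:mom} now give
\begin{equation}\label{eq:sum}
 |\sP_{s,r}u(r)-u(s)|\lesssim\frac\varepsilon{t-r}+\int_s^r\frac{\varepsilon\dd r'}{(t-r')^2}+\sum_{s<t_j\le r}\frac{\varepsilon\sqrt\delta}{\sqrt{t-t_j}}\lesssim\frac\varepsilon{t-r}+\frac\varepsilon{\sqrt\delta}.
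\end{equation}
The first term accounts for $\varepsilon\cK u$ at times $s$ and $r$. For the sum we used
\[
 \sum_{t_j\le r}(t-t_j)^{-1/2}\le(t-r)^{-1/2}+2\sqrt T/\delta .
\]
The left side of \eqref{eq:sum} is $|\sE_{s,r}\bP_{r,t}\Phi|$. Together with the trivial bound $\cO(1)$, this proves the first estimate.

\emph{Step 2.} We next treat the forward equation. Start $\bar X$ at time $s$. For $r'\in[r,t]$, let $\rho(r',x,z)$ be the density of $\bar X_{r'}$ and of the observations in $(s,r']$. Between observation times, $\partial_{r'}\rho=\bar\cL^*\rho$. At those times, $\rho(t_j)=\phi\,\rho(t_j-)$. Put $Q=\pinv\rho+\varepsilon\cK^\dagger\rho$. By \eqref{eq:fwdcell},
\begin{align*}
 (\partial_{r'}-\cL^{\varepsilon*})Q&=\varepsilon(\cK^\dagger\bar\cL^*\rho-\cL^{S*}\cK^\dagger\rho),\\
 Q(t_j)-\phi\,Q(t_j-)&=\varepsilon\bigl[\cK^\dagger(\phi\,\rho(t_j-))-\phi\,\cK^\dagger\rho(t_j-)\bigr].
\end{align*}
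Use the norm of $L^1(V^{p'}\dd x\dd y\dd z)$, for any $p'$. By Lemmas~\ref{lem:corr}(b) and~\ref{lem:ibp}(a) and by \eqref{eq:phi}, the two right sides have norms $\lesssim\varepsilon(r'-s)^{-2}$ and $\lesssim\varepsilon\sqrt\delta\,(t_j-s)^{-1/2}$. Here $\rho(t_j-)$, being a marginal of $\rho(t_j)$, obeys the same bounds. The norm of $\varepsilon\cK^\dagger\rho(r')$ is $\lesssim\varepsilon/(r'-s)$.

Let $U(r')=\sP_{r',t}\Phi$. This function is bounded, satisfies $|U|\le CV^{p'}$ for some $p'$, and solves the backward equation for $\cL^\varepsilon$ between observation times. Moreover $U(t_j-)=\int\phi\,U(t_j)\dd z_j$. Apply Lemma~\ref{lem:duality} to $Q$ and $U$ on each block, integrate in $z$, and add the jumps. Summing as in \eqref{eq:sum}, we obtain
\[
 \Bigl|\int\pinv\,\rho(r)\,U(r)-\int\pinv\,\rho(t)\,\Phi\Bigr|\lesssim\frac\varepsilon{r-s}+\frac\varepsilon{\sqrt\delta}.
\]
The left side is $|\bP_{s,r}\sE_{r,t}\Phi|$.
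\end{proof}

The next lemma needs no smoothing, but it is useful only over short times.

\begin{lemma}\label{lem:short}
There is $N_0=N_0(K,T,m,n,d)$ such that, whenever $L:=(t-s)/\varepsilon\ge1$,
\[
 |\sE_{s,t}|1\lesssim L^{-1/2}+\sqrt\varepsilon\,L^{N_0}.
\]
\end{lemma}

\begin{proof}
Let $(x_0,y_0)$ be the starting point, and put $\ell=t-s=\varepsilon L$.

\emph{Step 1.} We first remove the observations. Two standard Gaussian laws differ in total variation by at most the distance between their means. In both kernels, replace every observation mean by $\sqrt\delta S\bar H(x_0)$. By \eqref{eq:incr}, the cost is $\lesssim\sqrt\ell$. The observations are then independent of the signal and have the same law under both kernels. It remains to compare the laws of the signals at time $t$.

\emph{Step 2.} We next freeze the slow argument of the coefficients. The process $((X_{s+\varepsilon r}-x_0)/\sqrt\varepsilon,\,Y_{s+\varepsilon r})$, with coordinates $(\tilde x,y)$, has generator
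\[
 \cA_1=\tfrac12a(x,y):D_{\tilde x}^2+\sqrt\varepsilon f(x,y)\cdot\nabla_{\tilde x}+L_x,\qquad x=x_0+\sqrt\varepsilon\,\tilde x .
\]
We compare it with $\cA_0=\frac12a(x_0,y):D_{\tilde x}^2+L_{x_0}$. Put $M=\jb{x_0}\jb{\tilde x}\jb y$. Both generators are uniformly elliptic, and their coefficients have three derivatives bounded by $CM^C$. The coefficients of $\cA_1-\cA_0$ and their first two derivatives are bounded by $C\sqrt\varepsilon M^C$.

Let $Q_r$ be the density of the $\cA_1$-process. By \eqref{eq:mom} and \eqref{eq:incr}, $\int M^pQ_r\lesssim L^{p/2}$ for $r\le L$. For continuous $|\varphi|\le1$, put $U(r)=e^{(L-r)\cA_0}\varphi$. The difference of the two expectations of $\varphi$ at time $L$ is
\[
 \int_0^{L-1/2}\!\!\int Q_r\,(\cA_1-\cA_0)U(r)\dd r+\int_{L-1/2}^L\int U(r)\,(\cA_1-\cA_0)^*Q_r\dd r .
\]
This follows from It\^o's formula on the first interval and from Lemma~\ref{lem:duality} on the second. On the first interval, Lemma~\ref{lem:interior}(b) gives $|DU|+|D^2U|\le CM^C$. On the second we have $r\ge\frac12$, and the same lemma applied to $\cA_1^*$ gives
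\[
 \int M^p\bigl(Q_r+|DQ_r|+|D^2Q_r|\bigr)\lesssim L^{C}.
\]
So the laws at time $L$ differ in total variation by $\lesssim\sqrt\varepsilon L^{N_0}$, for some $N_0\ge1$.

The same argument applies to $(\bar X_{s+\ell r}-x_0)/\sqrt\ell$ on $0\le r\le1$. It shows that the law of $\bar X_t$ is within $\lesssim\sqrt\ell$ of $\mathcal N(x_0,\ell\bar a(x_0))$. Lemma~\ref{lem:corr}(b) gives $\|\mu_x-\mu_{x_0}\|_{\TV}\le C|x-x_0|$. Hence the signal law under $\bP_{s,t}$ is within $\lesssim\sqrt\ell$ of $\mathcal N(x_0,\ell\bar a(x_0))\otimes\mu_{x_0}$.

\emph{Step 3.} We now identify the frozen law. Under $\cA_0$ the fast path is autonomous. Given that path, the slow coordinate at time $L$ has law $\mathcal N(0,La_L)$, where $a_L=L^{-1}\int_0^La(x_0,Y_r)\dd r$. The eigenvalues of $a_L$ and $\bar a(x_0)$ lie in $[K^{-1},K]$. So this law is within $C|a_L-\bar a(x_0)|$ of $\mathcal N(0,L\bar a(x_0))$.

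By \eqref{eq:mix} and the Markov property, $\E|a_L-\bar a(x_0)|^2\lesssim1/L$. Also by \eqref{eq:mix}, the law of $Y_L$ is within $\lesssim e^{-c_1L}$ of $\mu_{x_0}$. The $\cA_0$-process at time $L$ is therefore within $\lesssim L^{-1/2}$ of $\mathcal N(0,L\bar a(x_0))\otimes\mu_{x_0}$. Undoing the scaling and adding the errors proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
\emph{Step 1.} We first obtain a small power of $\omega$. Put $\vartheta=1/(2N_0+1)$ and $L=(t-s)/\varepsilon$. If $L\le1$, there is nothing to prove. If $1\le L\le\varepsilon^{-\vartheta}$, Lemma~\ref{lem:short} gives $|\sE_{s,t}|1\lesssim L^{-1/2}$. Since $|\sE|V^p\le(|\sE|1)^{1/2}(|\sE|V^{2p})^{1/2}$, we get $\sE_{s,t}=\cO(L^{-1/4})$.

If $L>\varepsilon^{-\vartheta}$, take $r=s+\varepsilon^{1-\vartheta}$. By the preceding case and Lemma~\ref{lem:onesided},
\[
 \sE_{s,t}=\sE_{s,r}\sP_{r,t}+\bP_{s,r}\sE_{r,t}=\cO\bigl(\varepsilon^{\vartheta/4}+\varepsilon^\vartheta+\sqrt\varepsilon\bigr).
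\]
As $\omega(t-s)\ge\max\{\varepsilon,1/L\}$ for $L\ge1$, in all cases $\sE_{s,t}=\cO(\omega(t-s)^{\vartheta/4})$.

\emph{Step 2.} We now double the exponent. With $r=(s+t)/2$,
\[
 \sE_{s,t}=\sE_{s,r}\bP_{r,t}+\bP_{s,r}\sE_{r,t}+\sE_{s,r}\sE_{r,t}.
\]
We have $\omega(\ell/2)\le2\omega(\ell)$, so the first two terms are $\cO(\omega(t-s))$ by Lemma~\ref{lem:onesided}. Hence a bound $\cO(\omega^\gamma)$ for all $s\le t$ implies the bound $\cO(\omega^{\min\{1,2\gamma\}})$. The exponent reaches $1$ after a number of iterations that depends only on $N_0$.
\end{proof}

\subsection{Linearization of the Block Observable}\label{subsec:linear}

\begin{lemma}\label{lem:linear}
Put
\[
 \Delta_j=\frac1\delta\int_{I_j}\bigl[\bar H(X_r)+\Gamma(X_r,Y_r)\bigr]\dd r-\bar H(X_{t_j}).
\]
For $t_j\le T$ and $p<\infty$,
\[
 \|\Delta_j\|_p\lesssim\sqrt\beta,\qquad\|H_j-\bar H(X_{t_j})-\Delta_j\|_p\lesssim\beta .
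\]
\end{lemma}

\begin{proof}
Fix one component and omit its index. For $r\in I_j$ put
\[
 \eta_r=\bar H(X_r)-\bar H(X_{t_j}),\qquad\Gamma_r=\Gamma(X_r,Y_r),\qquad A_r=\int_{t_{j-1}}^r\Gamma_{r'}\dd r' .
\]
Let $\eta^*=\sup_{I_j}|\eta_r|$. Let $\bar\eta_j$ and $\gamma_j$ be the averages of $\eta_r$ and $\Gamma_r$ over $I_j$, so that $\Delta_j=\bar\eta_j+\gamma_j$. Put $B_j=1+\gamma_j>0$ and define the probability measure $\nu_j(\dd r)=(1+\Gamma_r)\dd r/(\delta B_j)$ on $I_j$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:exact}
 H_j-\bar H(X_{t_j})=\log B_j+\log\nu_j(e^\eta).
\end{equation}

As in \cite[Lemma~3.8]{ZZ}, It\^o's formula for $\chi_\Gamma$ gives
\[
 A_r=-\varepsilon[\chi_\Gamma]_{t_{j-1}}^r+\varepsilon\int_{t_{j-1}}^r\bigl(\cL^S\chi_\Gamma\dd r'+D_x\chi_\Gamma\,\sigma_X\dd W^X\bigr)+\sqrt\varepsilon\int_{t_{j-1}}^rD_y\chi_\Gamma\,\tau\dd W^Y .
\]
Hence $\|A_r\|_p\lesssim\sqrt{\varepsilon\delta}$ and $\|\gamma_j\|_p\lesssim\sqrt{\varepsilon/\delta}$. By \eqref{eq:incr}, $\|\eta^*\|_p\lesssim\sqrt\delta$. This proves the first bound. Jensen's inequality and $(1+\Gamma_r)^{-1}\le Ce^{K|Y_r|}$ also give $\|B_j^{-1}\|_p\lesssim1$.

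The remainder $H_j-\bar H(X_{t_j})-\Delta_j$ equals
\[
 (\log B_j-\gamma_j)+\bigl(\log\nu_j(e^\eta)-\nu_j(\eta)\bigr)+\frac1{B_j}\Bigl(\frac1\delta\int_{I_j}\eta_r\dd A_r-\gamma_j\bar\eta_j\Bigr).
\]
The first term is at most $\gamma_j^2/B_j$ in absolute value, so its norm is $\lesssim\varepsilon/\delta$. The second lies in $[0,(\eta^*)^2/2]$ by the inequalities of Jensen and Hoeffding, so its norm is $\lesssim\delta$. For the third, use $A_{t_{j-1}}=\eta_{t_j}=0$ to write
\[
 \int_{I_j}\eta_r\dd A_r=-\int_{I_j}A_r\dd\bar H(X_r).
\]
By the BDG inequality, this integral has norm $\lesssim\sqrt{\varepsilon\delta}\sqrt\delta$. Thus the third term has norm $\lesssim\sqrt\varepsilon\le\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

By Lemma~\ref{lem:transfer}, we only need to bound $\|\sJ_k-\bar\sJ_k\|_{\TV}$. Both laws are linear in the initial law, so for (a) we may start from a point $(x,y)$. In Steps 1--3 we keep the standing assumptions of the preceding subsections. Fix $t=t_k\le T$ and $S=(\delta R_\delta)^{-1/2}$. Multiply all observations by $R_\delta^{-1/2}=\sqrt\delta S$, which does not change total variation.

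\emph{Step 1.} We first expand in the observation means. Let $\Phi\in C_c^\infty(\R^{m+n+dk})$ with $|\Phi|\le1$, and put
\[
 F(x',y',\theta)=\E\,\Phi(x',y',\theta+\xi),\qquad\bar F(x',\theta)=\mu_{x'}(F(x',\cdot,\theta)).
\]
Gaussian integration by parts gives $|\nabla_\theta F|\le1$ and $\|D_\theta^2F\|_{\mathrm{op}}\le\sqrt2$, for every $k$. Write $\nabla_j$ for the gradient in $\theta_j\in\R^d$. Define
\[
 \theta^\varepsilon=(\sqrt\delta SH_j)_{j\le k},\qquad\hat\theta=(\sqrt\delta S\bar H(X_{t_j}))_{j\le k}.
\]
Then $\sJ_k(\Phi)=\E F(X_t,Y_t,\theta^\varepsilon)$ and $\bar\sJ_k(\Phi)=\E\bar F(\bar X_t,\bar\theta)$.

By Lemma~\ref{lem:linear} and $k\delta\le T$, the vector $\Delta=(\sqrt\delta S\Delta_j)_{j\le k}$ satisfies $\E|\Delta|^2\lesssim\beta$ and $\E|\theta^\varepsilon-\hat\theta-\Delta|\lesssim\beta$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
 |\sJ_k(\Phi)-\bar\sJ_k(\Phi)-\sE_{0,t}\Phi-\mathcal R|\lesssim\beta,\qquad
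 \mathcal R=\sqrt\delta\sum_{j\le k}\E\bigl[\nabla_jF(X_t,Y_t,\hat\theta)\cdot S\Delta_j\bigr].
\end{equation}
By Proposition~\ref{prop:avg}, $|\sE_{0,t}\Phi|\lesssim\omega(t)\le2\varepsilon/\delta$.

\emph{Step 2.} We next average the first-order term. Split the Gaussian noise into two halves by setting
\[
 \tilde F(x',y',\theta)=\E\,\Phi(x',y',\theta+\xi/\sqrt2),\qquad\Psi_j(x',y',z)=(\nabla_j\tilde F)(x',y',z/\sqrt2).
\]
Then $|\Psi_j|\le\sqrt2$ and $\nabla_jF(x',y',\theta)=\E\Psi_j(x',y',\sqrt2\theta+\xi)$. In this step, the kernels are those built with the matrix $\sqrt2S$.

Let $g$ be a component of $\bar H$ or of $\Gamma$. For $0<r<t$, the Markov property gives
\[
 \E\bigl[g(X_r,Y_r)\,\nabla_jF(X_t,Y_t,\hat\theta)\bigr]=\sP_{0,r}(g\,\sP_{r,t}\Psi_j).
\]
Since $|g|\le CV^N$, Proposition~\ref{prop:avg} yields
\begin{align*}
 \bigl|\sP_{0,r}(g\,\sP_{r,t}\Psi_j)-\bP_{0,r}(g\,\bP_{r,t}\Psi_j)\bigr|
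 &=\bigl|\sE_{0,r}(g\,\sP_{r,t}\Psi_j)+\bP_{0,r}(g\,\sE_{r,t}\Psi_j)\bigr|\\
 &\lesssim\omega(r)+\omega(t-r).
\end{align*}
If $g$ is a component of $\Gamma$, the averaged expression is zero, because $\bP_{r,t}\Psi_j$ does not depend on $y$ and $\mu_x(\Gamma)=0$. If $g$ is a component of $\bar H$, it equals $\E[g(\bar X_r)\nabla_j\bar F(\bar X_t,\bar\theta)]$. For the term $\bar H(X_{t_k})$ in $\Delta_k$ we have $r=t$, and the error is simply $|\sE_{0,t}(g\Psi_k)|\lesssim\omega(t)$.

Insert these estimates in the definition of $\Delta_j$ and sum over $j$. Since $\omega$ is nonincreasing,
\[
 |\mathcal R-\bar{\mathcal R}|\lesssim\frac1{\sqrt\delta}\int_0^T\omega(r)\dd r,\qquad
 \bar{\mathcal R}=\sqrt\delta\sum_{j\le k}\E\bigl[\nabla_j\bar F(\bar X_t,\bar\theta)\cdot S\bar\Delta_j\bigr].
\]
Now $\omega(r)\le(\varepsilon/r)^{3/4}+\varepsilon/\sqrt\delta$. The bound is therefore at most a constant times
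\[
 \frac{\varepsilon^{3/4}}{\sqrt\delta}+\frac\varepsilon\delta=\Bigl(\frac\varepsilon\delta\Bigr)^{3/4}\delta^{1/4}+\frac\varepsilon\delta\le2\beta .
\]

\emph{Step 3.} We now bound the averaged term. Put $\bar\Phi(x',z)=\mu_{x'}(\Phi(x',\cdot,z))$, a compactly supported $C^8$ function bounded by $1$. Then $\nabla_j\bar F(x',\theta)=\E[\xi_j\bar\Phi(x',\theta+\xi)]$. So $\bar{\mathcal R}$ is the expectation in Lemma~\ref{lem:ibp}(b), and $|\bar{\mathcal R}|\lesssim\delta$. Taking the supremum over $\Phi$ in \eqref{eq:taylor}, we conclude that
\begin{equation}\label{eq:point}
 \|\sJ_k-\bar\sJ_k\|_{\TV}\le CV(x,y)^N\beta .
\end{equation}

\emph{Step 4.} We next remove the restriction $f_0\in C_b^8$. Let $0\le\varsigma\le1$ be smooth, equal to $1$ on $B_1$ and supported in $B_2$. Let $\psi$ be a smooth convex radial function that vanishes on $B_{1/2}$, has positive definite Hessian on $\{1\le|x|\le2\}$, and is affine in $|x|$ for $|x|\ge3$. For $R\ge1$ put
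\[
 f_0^R(x)=\varsigma(x/R)f_0(x)-C_1R^K(\nabla\psi)(x/R).
\]
Then $f_0^R\in C_b^8$, and $f_0^R=f_0$ on $B_{R/2}$. The derivative of the cutoff contributes at most $CR^{K-1}$ to $Df_0^R$, and only on $\{R\le|x|\le2R\}$. For large $C_1$, the Hessian of $\psi$ dominates this contribution. The added drift vanishes on $B_{R/2}$, and outside that ball $R^K\le C\jb x^K$.

Hence (B2) and (A3) hold for the modified drift with constants independent of $R$, and so does \eqref{eq:point}. The modified and original processes agree until they leave $B_{R/2}$. By nonexplosion, both joint laws converge in total variation as $R\to\infty$. This proves \eqref{eq:point} in general, and integration against the initial law gives \eqref{eq:main}.

If $f_0=0$, then (A3) follows from (B1), and the other assumptions are invariant under translations of $x$. We may therefore translate the starting point to $x=0$, which replaces $V(x,y)$ by $e^{\jb y}$.

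\emph{Step 5.} Finally we prove (b), using the localization of \cite{ZZ}. Replace each $g\in\{f,\sigma_X,b,\tau\}$ by $g(\varsigma(x/R)x,y)$. The new model satisfies both assumptions with $f_0=0$ and a constant $K$ that depends on $R$. By (a), its two joint laws are within $C_{T,R}\beta$.

On $B_R$, its coefficients, invariant laws and averaged coefficients are those of the original model. Drive both models with the same noises. Each joint law then changes by at most twice the probability that the corresponding slow process leaves $B_R$ by time $T$. By \eqref{eq:mom} with $p=q$, and its analogue for $\bar X$, these probabilities are at most $C_TR^{-q}$. \qed

\begin{remark}[Continuous-time limit of the full filter]
Under the hypotheses of \cite{ZZ}, Theorem~3.16 of that paper compares the reduced filter, driven by its own data $\bar Z$, with the normalized solution $\bar\pi^{\mathrm{ct}}$ of the averaged Zakai equation. It shows that their expected total variation distance tends to zero with $\delta$, uniformly over $k\delta\le T$. To pass to the full filter, \cite{ZZ} asks for a comparison of the laws of $Z$ and $\bar Z$. Theorem~\ref{thm:main} supplies it: the two data sequences can be coupled to agree up to time $T$ with probability at least $1-\mathcal E_T$. Under that coupling, $\max_{k\delta\le T}\E\|\pi_k^\varepsilon-\bar\pi_{t_k}^{\mathrm{ct}}\|_{\TV}\to0$ as $\beta\to0$.
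\end{remark}

\section{Sharpness of the Rate and of the Hypotheses}\label{sec:examples}

\subsection{A Matching Lower Bound}

Take $m=n=d=1$, $v=e^{x+y}$, $R_\delta=R_0/\delta$, and
\begin{equation}\label{eq:ou}
 \dd X_t=-\kappa_sX_t\dd t+\sigma_s\dd W^X_t,\qquad
 \dd Y_t=-\varepsilon^{-1}\kappa_fY_t\dd t+\varepsilon^{-1/2}\sigma_f\dd W_t^Y,
\end{equation}
with arbitrary positive parameters. Let $X_0=0$, and let $Y$ be stationary, with variance $v_f=\sigma_f^2/(2\kappa_f)$. This model satisfies Assumptions~\ref{ass:local} and~\ref{ass:global}, as well as the hypotheses of \cite{ZZ}. In this subsection the constants depend on the parameters and on $T$.

\begin{theorem}\label{thm:lower}
For the model \eqref{eq:ou} and any $T>0$, there are $c,C,\beta_0>0$ such that, for $\beta\le\beta_0$ and $k=\lfloor T/\delta\rfloor$,
\[
 c\Bigl(\frac\varepsilon\delta+\delta\Bigr)\le\E\,d_{\BL}(\pi_k^\varepsilon,\bar\pi_k)\le\E\|\Pi_k^\varepsilon-\bar\pi_k\otimes\mu\|_{\TV}\le C\Bigl(\frac\varepsilon\delta+\delta\Bigr).
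\]
In particular, the smallest error in this regime is of order $\sqrt\varepsilon$, and it is attained exactly when $\delta\asymp\sqrt\varepsilon$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}(a). For the lower bound we use a complex test function, whose real and imaginary parts separate the two errors.

\emph{Step 1.} We first describe the reduced filter. Here $\bar H(x)=x+v_f/2$, so $\bar\pi_k=\mathcal N(\hat x_k,P_k)$ is a Kalman filter. Its variance satisfies $P_0=0$ and
\[
 P_j=\frac{P_j^-}{1+\delta P_j^-/R_0},\qquad P_j^-=e^{-2\kappa_s\delta}P_{j-1}+\frac{\sigma_s^2}{2\kappa_s}(1-e^{-2\kappa_s\delta}).
\]
Its mean is
\[
 \hat x_k=\sum_{j\le k}w_j(Z_j-v_f/2),\qquad w_j=\frac{\delta P_j}{R_0}\prod_{j<l\le k}e^{-\kappa_s\delta}\Bigl(1-\frac{\delta P_l}{R_0}\Bigr).
\]
For small $\delta$, the recursion gives $P_j\le C$ and $P_j\ge(1-C\delta)(P_{j-1}+c\delta)$. Hence $P_j\ge ct_j$ and $c\delta t_j\le w_j\le C\delta$. In particular, $P_k$ and $\sum_jw_j$ lie between two positive constants.

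Write $X_{t_k}-\hat x_k=\Xi-\Lambda$, where
\[
 \Xi=X_{t_k}-\sum_jw_j(X_{t_j}+R_\delta^{1/2}\xi_j),\qquad\Lambda=\sum_jw_j(H_j-\bar H(X_{t_j})).
\]
The variable $\Xi$ is the estimation error of the reduced model. It has law $\mathcal N(0,P_k)$ and is independent of $Y$. Put $G(r)=\E[\Xi X_r]$ and $G_j=G(t_j)$. Then $G_0=0$ and $G_k=P_k$. The orthogonality of $\Xi$ to $X_{t_j}+R_\delta^{1/2}\xi_j$ gives $w_j=\delta G_j/R_0$.

The covariance of $X$ is explicit, and it shows that $G'$ and $G''$ are bounded on each block. By the trapezoidal rule,
\begin{equation}\label{eq:trap}
 \sum_j\frac{w_j}\delta\int_{I_j}(G(r)-G_j)\dd r=\frac\delta{2R_0}\sum_jG_j(G_{j-1}-G_j)+O(\delta^2)=-\frac{P_k^2}{4R_0}\,\delta+O(\delta^2).
\end{equation}

\emph{Step 2.} We next linearize the test function. Put
\[
 \mathfrak D=\E\bigl[e^{-\ii\hat x_k}(\pi_k^\varepsilon-\bar\pi_k)(e^{\ii\cdot})\bigr]=\E e^{\ii(\Xi-\Lambda)}-\E e^{\ii\Xi}.
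\]
Then $|\mathfrak D|\le4\,\E\,d_{\BL}(\pi_k^\varepsilon,\bar\pi_k)$.

We use the notation of Lemma~\ref{lem:linear}. In its proof, $X$ enters only through moment and increment bounds, so the assumption $f_0\in C_b^8$ is not needed there. The lemma gives $\|\Lambda-\sum_jw_j(\gamma_j+\bar\eta_j)\|_2\le C\beta$. Moreover,
\begin{equation}\label{eq:cov}
 \E[\Gamma_r\Gamma_{r'}]=\exp\bigl(v_fe^{-\kappa_f|r-r'|/\varepsilon}\bigr)-1\asymp e^{-\kappa_f|r-r'|/\varepsilon},
\end{equation}
so $\|\sum_jw_j\gamma_j\|_2\le C\sqrt\varepsilon$. The sum $\sum_jw_j\bar\eta_j$ is the integral against $\dd X$ of a deterministic function bounded by $C\delta$, so its $L^2$ norm is at most $C\delta$. Thus $\|\Lambda\|_2\le C\beta$, and
\[
 \mathfrak D=-\ii\,\E[e^{\ii\Xi}\Lambda]+O(\beta^2).
\]

\emph{Step 3.} We now evaluate this expectation. By \eqref{eq:exact} and a cumulant expansion,
\[
 H_j-\bar H(X_{t_j})=\log B_j+\nu_j(\eta)+\tfrac12\operatorname{Var}_{\nu_j}(\eta)+O((\eta^*)^3).
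\]
The last term has $L^1$ norm $O(\delta^{3/2})$. Both $B_j$ and $\nu_j$ are functions of $Y$ alone. We treat the other three terms in turn.

First, $\E[e^{\ii\Xi}\log B_j]=e^{-P_k/2}\,\E\log B_j$ is real. We have $\E\gamma_j=0$ and
\[
 |\log B_j-\gamma_j+\gamma_j^2/2|\le|\gamma_j|^3(1+B_j^{-1}).
\]
By \eqref{eq:cov}, $\E\gamma_j^2\ge c\varepsilon/\delta$. Hence $\E\log B_j\le-c\varepsilon/\delta+C\beta^{3/2}$.

Second, Gaussian integration by parts gives $\E[e^{\ii\Xi}\eta_r]=\ii e^{-P_k/2}(G(r)-G_j)$, which is $O(\delta)$. Also $\E[(1+\Gamma_r)/B_j]=1+O(\sqrt\beta)$. Therefore
\[
 \E[e^{\ii\Xi}\nu_j(\eta)]=\frac{\ii e^{-P_k/2}}\delta\int_{I_j}(G(r)-G_j)\dd r+O(\beta^{3/2}).
\]

Third, $\E[e^{\ii\Xi}\operatorname{Var}_{\nu_j}(\eta)]$ is $O(\delta)$. It is real, because $(X,Y,\xi)$ and $(-X,Y,-\xi)$ have the same law.

Combining these facts with \eqref{eq:trap}, we obtain
\[
 \operatorname{Re}\mathfrak D=-e^{-P_k/2}\frac{P_k^2}{4R_0}\,\delta+O(\beta^{3/2}),\qquad
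 \operatorname{Im}\mathfrak D\ge c\,\frac\varepsilon\delta-C\delta-C\beta^{3/2}.
\]
The first relation gives $\delta\le C|\mathfrak D|+C\beta^{3/2}$. The second then gives the same bound for $\varepsilon/\delta$. For small $\beta$, it follows that $|\mathfrak D|\ge c\beta$.
\end{proof}

\subsection{No Rate under Local Hypotheses}

\begin{proposition}\label{prop:norate}
Let $\varpi(\varepsilon)>0$ tend to zero as $\varepsilon\to0$. There are a model satisfying the hypotheses of Theorem~\ref{thm:main}(b) and of \cite[Theorem~3.1]{ZZ}, a constant $c>0$, and a sequence $\varepsilon_j\to0$ such that
\[
 \max_{k\delta\le1}\E\,d_{\BL}(\pi_k^{\varepsilon_j},\bar\pi_k)\ge c\,j\,\varpi(\varepsilon_j)\qquad\text{for all }j\ge1\text{ and }\delta\in[\varepsilon_j,1].
\]
\end{proposition}

\begin{proof}
\emph{Step 1.} We first bound the error below for a family of models. Let $g:\R\to[-1,1]$ be smooth. Let $X^{(1)}$ and $X^{(3)}$ be independent stationary Ornstein--Uhlenbeck processes with standard normal marginals. Using further independent Brownian motions, define
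\begin{align*}
 \dd X^{(2)}_t&=\bigl(-X^{(2)}_t+g(X^{(1)}_t)Y_t\bigr)\dd t+\dd W_t, & X_0^{(2)}&=0,\\
 \dd Y_t&=-\varepsilon^{-1}\bigl(Y_t-g(X^{(1)}_t)\bigr)\dd t+\varepsilon^{-1/2}\dd W^Y_t, & Y_0&=0 .
\end{align*}
Take $v=e^{x_3}$ and $R_\delta=1/\delta$. The required hypotheses hold for every such $g$. The averaged drift of the second coordinate is $-x_2+g(x_1)^2$. The data depend only on $X^{(3)}$ and the noise, so the second marginals of the two filters are the laws of $X^{(2)}_{t_k}$ and $\bar X^{(2)}_{t_k}$.

By reversibility, $\mathfrak r(u)=\E[g(X_0^{(1)})g(X_u^{(1)})]$ is nonnegative and nonincreasing. Put
\[
 \mathfrak d(\varepsilon)=\mathfrak r(0)-\mathfrak r(\varepsilon)=\tfrac12\E|g(X_\varepsilon^{(1)})-g(X_0^{(1)})|^2 .
\]
Solving the equation for $Y$ gives
\[
 \E[g(X_r^{(1)})Y_r]=\int_0^r\varepsilon^{-1}e^{-u/\varepsilon}\mathfrak r(u)\dd u\le\mathfrak r(0)-e^{-1}\mathfrak d(\varepsilon).
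\]
For $k=\lfloor1/\delta\rfloor$ we have $t_k\ge\frac12$, and hence $\E\bar X^{(2)}_{t_k}-\E X^{(2)}_{t_k}\ge c\,\mathfrak d(\varepsilon)$. Both variables have second moments bounded by an absolute constant. Truncating the test function $x_2$ at a large multiple of $1/\mathfrak d(\varepsilon)$ gives
\[
 d_{\BL}(\pi_k^\varepsilon,\bar\pi_k)\ge c\,\mathfrak d(\varepsilon)^2,
\]
with an absolute constant $c$.

\emph{Step 2.} We now choose $g$. Let $J_j=[2j,2j+1]$ and $p_j=\Prob(X_0^{(1)}\in J_j)$. Choose $\varepsilon_j\downarrow0$ so that $\varpi(\varepsilon_j)\le p_j^2/j$ and the event $\Omega_j=\{X_0^{(1)},X^{(1)}_{\varepsilon_j}\in J_j\}$ has probability at least $p_j/2$. The pair $(X_0^{(1)},X_{\varepsilon_j}^{(1)})$ has a density. By the Riemann--Lebesgue lemma,
\[
 \E\bigl[(\sin lX_{\varepsilon_j}^{(1)}-\sin lX_0^{(1)})^2;\Omega_j\bigr]\to\Prob(\Omega_j)\qquad(l\to\infty).
\]
Take $g(x)=\sin(l_jx)$ on $J_j$, with $l_j$ large, and extend $g$ smoothly with $|g|\le1$. Then $\mathfrak d(\varepsilon_j)\ge p_j/8$, and the claim follows from Step 1.
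\end{proof}

\section{Discussion and Concluding Remarks}\label{sec:disc}

Under Assumptions~\ref{ass:local} and~\ref{ass:global} and the initial moment condition, the reduced filter and the frozen invariant law together reproduce the full posterior up to $O(\varepsilon/\delta+\delta)$. The proof of Theorem~\ref{thm:lower} shows where the two terms come from in the Ornstein--Uhlenbeck model. The term $\varepsilon/\delta$ is a bias: over a finite block, the expected logarithm falls short of its ergodic limit. The term $\delta$ appears because the reduced filter treats a block average as a measurement at the end of the block, and so understates its own error. This agrees in sign with the undercoverage observed in the simulations of \cite{ZZ}. The window $\delta\asymp\sqrt\varepsilon$, suggested there by balancing upper bounds, is optimal for the actual error in this model.

Our constants depend on $T$, and we do not obtain a bound that is uniform in time. The lower bound is proved for the model \eqref{eq:ou}, not for every model that satisfies the assumptions. Correlated slow and fast noises, and observation covariances that depend on the path, are not covered.

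\appendix
\section{Classical Estimates for Elliptic and Parabolic Equations}\label{app}

Let $\cA$ generate a nonexplosive diffusion on a Euclidean space, with uniformly elliptic $C^3$ coefficients. We use three standard facts.
\begin{enumerate}
\item[(F1)] For bounded continuous $\varphi$, the function $e^{t\cA}\varphi$ is continuous for $t\ge0$ and solves the backward equation classically for $t>0$. The transition density solves the forward equation classically for $t>0$. Both follow from the Dirichlet theory in \cite[Chapter~3]{Friedman} by exhausting the space with balls.
\item[(F2)] A locally finite signed measure that solves $\cA^*\psi=g$ in distributions, with $g\in C^{1/2}_{\mathrm{loc}}$, has a density in $C^{2,1/2}_{\mathrm{loc}}$. To see this, subtract a classical local solution, and apply the Sobolev regularity theorem of \cite{BKR} followed by Schauder theory.
\item[(F3)] For every ball $B$, the transition density at time one is bounded below on $B\times B$ by a positive constant. This constant depends only on $B$, the ellipticity constants, and the $C^1$ norms of the coefficients on a larger ball \cite{Aronson}.
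\end{enumerate}

\begin{lemma}\label{lem:interior}
Let $\mathcal M$ be a second-order operator in nondivergence form, possibly with a zeroth-order term. Suppose that its leading matrix has eigenvalues in $[(2K)^{-1},K]$, and that its coefficients have $C^1$ norm at most $M\ge1$ on a ball $B_2$. Let $B_1$ be the concentric unit ball.
\begin{enumerate}
\item[\textup{(a)}] Every $u\in C^{2,1/2}_{\mathrm{loc}}(B_2)$ satisfies
\[
 \|u\|_{C^{2,1/2}(B_1)}\le CM^C\bigl(\|u\|_{L^1(B_2)}+\|\mathcal Mu\|_{C^{1/2}(B_2)}\bigr).
\]
\item[\textup{(b)}] Every classical solution of $\partial_tu=\mathcal Mu$ on $(t-\frac14,t]\times B_2$ satisfies
\[
 \|u(t)\|_{C^2(B_1)}\le CM^C\|u\|_{L^1((t-1/4,t)\times B_2)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Around each point of $B_1$, dilate space by $2M$ and time by $4M^2$. The new coefficients have $C^1$ norms bounded independently of $M$. The local maximum principle bounds the supremum of $|u|$ by its $L^1$ norm and the right side of the equation. The interior Schauder estimate then bounds the derivatives. See \cite[Theorems~9.20 and~6.2]{GT} for the elliptic case and \cite[Chapters~IV and~VII]{Lieberman} for the parabolic case. Undoing the dilation costs a power of $M$.
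\end{proof}

\begin{lemma}\label{lem:duality}
Suppose that the coefficients of $\cA$ and their first two derivatives grow at most polynomially. Let $U$ be bounded and continuous for $r\in[r_1,r_2]$, and let it solve $\partial_rU+\cA U=0$ classically for $r<r_2$. Let $Q\in C^{1,2}$ be integrable at times $r_1$ and $r_2$. Suppose that $Q$, $\partial_rQ$, $DQ$ and $D^2Q$ are integrable in space and time against every polynomial. Then
\[
 \int Q(r_2)U(r_2)-\int Q(r_1)U(r_1)=\int_{r_1}^{r_2}\!\!\int U\,(\partial_rQ-\cA^*Q).
\]
\end{lemma}

\begin{proof}
For compactly supported $Q$, integrate by parts on $[r_1,r]$ and let $r\uparrow r_2$. In general, multiply $Q$ by a smooth cutoff at radius $R$. The commutator of $\cA^*$ with the cutoff, applied to $Q$, tends to zero in $L^1$ as $R\to\infty$. Since $U$ is bounded, the identity passes to the limit.
\end{proof}

\end{document}
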